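\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ws}{w^\star}
\newcommand{\wh}{\widehat w}
\newcommand{\Ls}{L_D^\star}
\newcommand{\Lb}{L_D^{\mathrm{bal}}}
\newcommand{\Lu}{L_D^{\mathrm{unb}}}

\title{Weighted Data Selection:\\
Unbiased Risk and Covariance Laws at Every Intermediate Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
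\maketitle

\begin{abstract}
What stops the linear selection law from holding at small budgets?
Liu and Wang showed that minimum-norm least squares on $n$ reweighted
examples in dimension $d$ has worst-case risk ratio $3-n/d$ when
$3d/2\le n<2d$. We strengthen their theorem to an inequality for all
datasets and all $d\le n<2d$. The part of the optimal risk that is balanced
along feature lines is inflated by the sharp factor $3-n/d$ at every budget,
and only the remainder can cost more. In particular, $3-n/d$ is the exact
ratio on the whole interval for well-specified regression, with any design
and any heteroscedastic noise. Our random selections are exactly unbiased.
For $n\ge3d/2$ they meet the bound on every dataset without an
$\varepsilon$ loss, and a suitable support can be found with polynomially
many arithmetic operations. We also determine the sharp covariance bound for
well-specified data. With $n=d+s$ and $s\ge1$, its constant in the Loewner
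order is $1/(4s)$ for $s\le d/2$ and $(d-s)/d^2$ for $s\ge d/2$. Both laws
come from a martingale that repeatedly crosses the narrowest of a family of
slabs.
\end{abstract}

\section{Introduction}
A selector sees a labeled dataset, keeps $n$ examples, and chooses their
training weights. A fixed least-squares learner is fitted to them and is
evaluated on all the data. With $d$ features, the worst ratio of the
resulting risk to the optimum falls from $d+1$ at $n=d$ to $1$ at $n=2d$
\citep{hanneke2025data}. The values in between were posed as an open problem
by \citet{hanneke2025open}.

The two ends of this interval behave differently. On its upper half the
ratio is the linear function $3-n/d$ \citep{liu2026}. At $n=d+s$ with small
$s\ge1$, it is at least of order $d/s$ \citep{zhang2026}. We show that this
growth requires misspecification. If the conditional mean of the response is
linear, the linear law is exact all the way down to $n=d$, where the ratio is
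$2$ in every dimension. For a general dataset, the departure from the linear
law is controlled by the part of the residual that does not cancel along
individual feature lines.

\paragraph{Earlier results and what is added.}
\citet{zhang2026} proved the value at $n=2d-1$, three further values in
dimensions three and four, and a harmonic lower bound that he conjectures to
be exact. He also solved the problem for orthogonal sums of circuit blocks.
That class contains the designs with exactly $d$ feature lines, whereas we
allow any number of lines in any position. The closest work is Theorem~1 of
\citet{liu2026}, which is the case $n\ge3d/2$ of our
Theorem~\ref{thm:risk}. We use their idea of anchoring a positive circuit
when its rank pays for the extra row. Their induction ends at independent
lines. Ours may stop at an arbitrary configuration, which is then rounded.
Table~\ref{tab:position} compares the statements.

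\begin{table}[t]
\centering\small
\caption{Comparison with Theorem~1 of \citet{liu2026}.}
\label{tab:position}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Statement & Liu and Wang & This paper\\
\midrule
Risk bound, all data & $n\ge3d/2$ & Every $n\ge d$\\
Ratio $3-n/d$, well-specified data & $n\ge3d/2$ & Every $d\le n<2d$\\
Selection for $n\ge3d/2$ & Within $\varepsilon$ of the bound &
Meets the bound, unbiased\\
Variance of each prediction & Not treated & Sharp for well-specified data\\
Covariance of the fit & Not treated &
Sharp for well-specified data, and for all data if $n\ge7d/4$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{A rounding viewpoint.}
Two examples with the same feature and opposite residual signs bound a slab
of parameters around the optimum. Prescribing a prediction inside the slab
takes both examples, while a prediction on its boundary takes only one. So
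we want a point near the optimum that lies on $d-s$ independent slab
boundaries. Among many overlapping slabs, a move toward one boundary may be
stopped by another. The main observation is that this does no harm, provided
the move crosses the narrowest slab in the right metric.

\paragraph{Relation to sampling and design.}
Volume sampling gives an unbiased fit from $d$ rows with expected ratio at
most $d+1$, without reading labels \citep{derezinski2017}. Our selector does
read them. Label-aware selection without weights is studied by
\citet{borodow2026}. Several of our tools are classical. Mean-zero moves to
the boundary of a polytope appear in the cube method \citep{deville2004} and
the Gram--Schmidt walk \citep{bansal2018}; the latter also has a covariance
bound in the Loewner order \citep{harshaw2019}. Our potential is a sum of
Bhatia--Davis variance bounds \citep{bhatia2000}. The covariance proof uses
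the first-order condition for trace-optimal designs \citep{elfving1952}.

\section{Problem and sharp all-budget laws}
Let $D=\{(x_i,y_i,p_i)\}_{i=1}^N$ with $x_i\in\R^d$, $y_i\in\R$, and positive
masses $p_i$ of total one. Its risk is
$L_D(w)=\sum_ip_i(x_i^\top w-y_i)^2$, with minimum $\Ls$ and minimum-norm
minimizer $\ws$. Put
\[
 U=\operatorname{span}\{x_i\},\qquad m=\dim U,\qquad
 H=\sum_ip_ix_ix_i^\top,\qquad r_i=y_i-x_i^\top\ws .
\]
Then $\sum_ip_ir_ix_i=0$ and $L_D(\ws+z)=\Ls+z^\top Hz$. We write $H^+$ for
the pseudoinverse.

A \emph{selection} is a probability vector $q$ on the rows. Its output
$\wh(q)$ is the minimum-norm minimizer of $\sum_iq_i(x_i^\top w-y_i)^2$. The
worst-case ratio is
\begin{equation}\label{eq:gamma}
 \Gamma_d(n)=\sup_{D:\,\Ls>0}\ \inf_{|\supp q|\le n}\frac{L_D(\wh(q))}{\Ls}.
\end{equation}
Call $q$ \emph{full-span} if its selected features span $U$. Its output is
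then the unique minimizer in $U$. An \emph{unbiased $n$-selection} is a
random $q$ with finitely many values, all full-span and of support at most
$n$, such that $\E\,\wh(q)=\ws$. If $m=0$, any single row returns $\ws$, so
the proofs assume $m\ge1$.

\begin{definition}[Balanced risk]
Let $\Lb$ be the maximum of $\sum_ip_i'r_i^2$ over all $0\le p_i'\le p_i$
such that
\begin{equation}\label{eq:balance}
 \sum_{i:\,x_i\in\ell}p_i'r_ix_i=0
 \qquad\text{for every line $\ell$ through the origin.}
\end{equation}
Set $\Lu=\Ls-\Lb$. The dataset is \emph{balanced} if $\Lu=0$, or
equivalently if $p'=p$ satisfies \eqref{eq:balance}.
\end{definition}

The dataset is \emph{well-specified} if $\E[y\mid x]$, computed under $p$,
is linear in $x$. Then $\E[r\mid x]=0$, so the dataset is balanced. In
general,
\[
 \Lu\le\max_i|r_i|\cdot\E\bigl|\E[r\mid x]\bigr|,
\]
as one sees by removing mass from the dominant residual sign at each feature
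value until the conditional mean vanishes.

In the three theorems, $n=d+s$ with $0\le s\le d-1$. Let
$\alpha=\lceil d/s\rceil-1$ if $s\ge1$, and $\alpha=d$ if $s=0$. Note that
$\alpha=1$ when $n\ge3d/2$.

\begin{theorem}[All-budget risk bound]\label{thm:risk}
For every dataset and every $\varepsilon>0$, some unbiased $n$-selection
satisfies
\begin{equation}\label{eq:risk}
 \E\,L_D(\wh(q))\le\Ls+\frac{2d-n}{d}\bigl(\Lb+\alpha\Lu\bigr)+\varepsilon .
\end{equation}
If $n\ge3d/2$, or if $D$ is balanced, one may take $\varepsilon=0$, so that
$\E\,L_D(\wh(q))\le(3-n/d)\Ls$.

Moreover, polynomially many arithmetic operations in $N$ and $d$ suffice to
find, deterministically, at most $n$ rows and explicit weights $q_\theta$ on
them for which $\lim_{\theta\downarrow0}L_D(\wh(q_\theta))$ obeys the bound
\eqref{eq:risk} with $\varepsilon=0$.
\end{theorem}

\begin{theorem}[Linear law on the whole interval]\label{thm:linear}
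If the supremum in \eqref{eq:gamma} is taken over well-specified datasets,
or over balanced datasets, it equals $3-n/d$. Every well-specified dataset
has an unbiased $n$-selection with
\begin{equation}\label{eq:pointwise}
 \Var\bigl(x_i^\top\wh(q)\bigr)\le\frac{2d-n}{d}\,\Var(y\mid x=x_i)
 \qquad\text{for all $i$ simultaneously.}
\end{equation}
\end{theorem}

For integers $k\ge1$ and $s\ge0$ define
\[
 \gamma_{k,s}=\frac{(k-s)_+}{k},\qquad
 \kappa_{k,s}=\max_{1\le j\le k}\frac{(j-s)_+}{j^2}
 =\begin{cases}
 1,&s=0,\\
 1/(4s),&1\le s\le k/2,\\
 (k-s)_+/k^2,&s\ge k/2,
 \end{cases}
\]
and put $\gamma_{0,s}=\kappa_{0,s}=0$. Both are nondecreasing in $k$.

\begin{theorem}[Covariance law]\label{thm:cov}
Every balanced dataset has an unbiased $n$-selection with
\begin{equation}\label{eq:cov}
 \E\bigl[(\wh(q)-\ws)(\wh(q)-\ws)^\top\bigr]\preceq\kappa_{d,s}\,\Ls\,H^+ .
\end{equation}
No smaller constant holds for all well-specified datasets, even if biased and
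rank-deficient random selections are allowed. If $n\ge7d/4$, then for every
dataset and every $\varepsilon>0$, some unbiased $n$-selection satisfies
\eqref{eq:cov} with $\varepsilon H^+$ added on the right.
\end{theorem}

Inequality \eqref{eq:cov} controls the prediction at every test point, so one
selection serves all test distributions at once.

\subsection{Place in the budget landscape}
For $n\ge3d/2$, multiplying \eqref{eq:cov} by $H$ and taking traces gives the
ratio $3-n/d$. For $n<3d/2$ and $d\ge2$ we have $d\kappa_{d,s}>1-s/d$. Thus
on well-specified data, $3d/2$ is the exact threshold for the matrix form of
the linear law, although the scalar form has no threshold.

The extra term in \eqref{eq:risk} is necessary at small budgets. The lower
bound of \citet{zhang2026} states that
\[
 \Gamma_d(d+s)\ge1+\Phi_{d,s},\qquad
 \Phi_{d,s}=\max_{\substack{k>s\\ d_1+\dots+d_k=d}}
 \frac{k-s}{\sum_j1/d_j},
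\]
where the $d_j$ are positive integers. Let $1\le s\le d/2$, $x=d/(2s)$ and
$a=\lfloor x\rfloor$. Taking $2s$ parts of sizes $a$ and $a+1$ gives
\[
 4\Phi_{d,s}\ge\frac{2a(a+1)}{2a+1-x}\ge2x-1>\Bigl(1-\frac sd\Bigr)\alpha .
\]
The middle step uses $(x-\frac12)(2a+1-x)\le(a+\frac14)^2\le a(a+1)$. So the
coefficient of $\Lu$ is less than four times Zhang's lower bound. We do not
determine its best value, and we do not settle the conjecture
$\Gamma_d(d+s)=1+\Phi_{d,s}$.

\subsection{Plan of the proofs}
Section~\ref{sec:slabs} proves two rounding bounds for slabs, with no
reference to regression. Section~\ref{sec:transfer} applies them. Balanced
data supply slabs directly, and every rounded point is an actual training
output. For general data we first anchor circuits of large rank. The
remaining circuits then bound the widths of a polytope, and the two lemmas
below turn points on its faces into selections.

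\subsection{Roots, anchors, and training outputs}\label{sec:interface}
We use the displacement $z=w-\ws\in U$. A row with $r_i\ne0$ has \emph{root}
$v_i=x_i/r_i$ and mass $\lambda_i=p_ir_i^2$. Its loss is
$r_i^2(1-v_i^\top z)^2$. We have $\sum_i\lambda_iv_i=0$ and
$\sum_i\lambda_i=\Ls$. Put
\[
 E_0=\{z\in U:\ x_i^\top z=0\text{ whenever }r_i=0\}.
\]
On $E_0$, the form $z^\top Hz=\sum_i\lambda_i(v_i^\top z)^2$ is positive
definite.

A \emph{relation} on a subspace $E\subseteq E_0$ is a vector $c\ge0$, indexed
by the roots, with $\sum_ic_iv_i^\top z=0$ for all $z\in E$. A
\emph{circuit} is a nonzero relation of minimal support. Its rank is the rank
of its roots as linear forms on $E$, and equals $|\supp c|-1$. A root that
vanishes on $E$ gives a circuit of rank zero.

Every relation is a sum of at most $N$ circuits. Indeed, if its support
carries a linear dependence not proportional to it, adding a suitable
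multiple gives a nonzero relation of smaller support. Iterating finds a
circuit. Subtract the largest multiple that preserves nonnegativity, and
repeat. This needs $O(N^2)$ linear systems.

To \emph{anchor} a circuit of positive rank is to replace $E$ by the subspace
on which its roots vanish. The dimension drops by the rank. The next lemma
adapts the lifting arguments of \citet{zhang2026} and \citet{liu2026}. Both
lemmas are proved in Appendix~\ref{app:interface}.

\begin{lemma}[Realization]\label{lem:realize}
Let $E$ arise from $E_0$ by anchoring $j$ circuits in turn, and let $z\in E$.
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The point $z$ is the unique minimizer over $E$ of a positive
combination of at most $\dim E+f$ row losses.
\item[(ii)] Every root has $v_i^\top z\le1$, and the space
$T_z=\{u\in E: v_i^\top u=0\text{ whenever }v_i^\top z=1\}$ has dimension at
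most $f$.
\end{enumerate}
Then $\ws+z=\lim_{\theta\downarrow0}\wh(q_\theta)$ for full-span selections
$q_\theta$ on a fixed set of at most $m+j+f$ rows.
\end{lemma}

\begin{lemma}[Exact unbiasedness]\label{lem:debias}
Let $n\ge m$. Let $Z$ have mean zero and finitely many values, and suppose
that each value of $\ws+Z$ is a limit of full-span outputs with support at
most $n$. Then there are unbiased $n$-selections whose output covariances
converge to $\E ZZ^\top$.
\end{lemma}

\section{The slab geometry behind the upper bounds}\label{sec:slabs}
A \emph{slab system} on a $k$-dimensional space $E$ consists of finitely many
linear forms $\xi_i$ spanning the dual of $E$, and numbers $a_i,b_i\ge0$.
Slab $i$ is $S_i=\{z:-b_i\le\xi_i(z)\le a_i\}$. Its \emph{walls} are the sets
$\xi_i=a_i$ and $\xi_i=-b_i$. Let $K=\bigcap_iS_i$.

A point $z$ is \emph{$s$-free} if there is a basis $(\xi_i)_{i\in I}$ of the
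dual space such that $z\in S_i$ for all $i\in I$, and $z$ is on a wall of
$S_i$ for all but at most $s$ indices $i\in I$. For weights $\pi_i\ge0$ put
\[
 H_\pi(z)=\sum_i\pi_i\xi_i(z)^2,\qquad \Omega_\pi=\sum_i\pi_ia_ib_i .
\]
We identify quadratic forms with their matrices, and call $\pi$
\emph{admissible} if $H_\pi\succ0$. An \emph{$s$-rounding} is a mean-zero
random vector with finitely many values, all of them $s$-free.

\begin{proposition}[Slab rounding]\label{prop:slabs}
Fix a slab system of dimension $k$ and an integer $s\ge0$.
\begin{enumerate}
\item[(a)] Some $s$-rounding $Z$ takes values in $K$ and has
$\E\,\xi_i(Z)^2\le\gamma_{k,s}\,a_ib_i$ for every $i$.
\item[(b)] For each admissible $\pi$, some $s$-rounding has
$\E ZZ^\top\preceq\kappa_{k,s}\,\Omega_\pi H_\pi^{-1}$.
\end{enumerate}
\end{proposition}

We prove scalar versions by induction on $k$ and then apply separation. If
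$k\le s$, then $Z=0$ is an $s$-rounding, so assume $k>s$. Slabs with
$\xi_i=0$ are discarded at each stage. This leaves $K$ and $H_\pi$ unchanged
and does not increase $\Omega_\pi$.

\subsection{One step across the narrowest slab}\label{sec:step}
Fix an admissible $\pi$, write $\Omega=\Omega_\pi$, and give $E$ the inner
product of $H_\pi$. Let $g_i=H_\pi^{-1}\xi_i$ be the vector representing
$\xi_i$, and set
\[
 e_i=g_i/\|g_i\|,\qquad \sigma_i=a_ib_i/\|g_i\|^2 .
\]
Since $\sum_i\pi_i\|g_i\|^2=k$ and $\sum_i\pi_i\|g_i\|^2\sigma_i=\Omega$, the
smallest value $\sigma=\min_i\sigma_i$ is at most $\Omega/k$. Let $e=e_i$ for
an index attaining it.

The set $\{t:te\in K\}$ is an interval $[-t_-,t_+]$ containing zero. Slab $i$
alone gives $t_+\le a_i/\|g_i\|$ and $t_-\le b_i/\|g_i\|$. Let $\tau$ be the
mean-zero random variable supported on the endpoints, and put
$\delta=\E\tau^2=t_+t_-$. Then
\begin{equation}\label{eq:short}
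 0\le\delta\le\sigma\le\Omega/k .
\end{equation}

The point $\tau e$ lies on a wall of some slab $l$ with $\xi_l(e)\ne0$. The
index $l$ depends on the endpoint and need not be $i$. Define a slab system
on $E'=\ker\xi_l$ by restricting all forms and setting
\[
 a_j'=a_j-\tau\xi_j(e)\ge0,\qquad b_j'=b_j+\tau\xi_j(e)\ge0 .
\]
The weights $\pi$ remain admissible. Put $\Omega'=\sum_j\pi_ja_j'b_j'\ge0$.
The terms linear in $\tau$ have mean zero, and $H_\pi(e)=1$, so
\begin{equation}\label{eq:spent}
 \E\,\Omega'=\Omega-\delta .
\end{equation}
Given $\tau$, let $Z'$ be an $s$-rounding of the new system. Then
$Z=\tau e+Z'$ is an $s$-rounding of the old one: append $l$ to a basis
witnessing that $Z'$ is $s$-free. If $Z'$ lies in all the new slabs, then
$Z\in K$. Finally, $\E[Z'\mid\tau]=0$, so every quadratic form $Q$ satisfies
\begin{equation}\label{eq:pythagoras}
 \E\,Q(Z)=\delta\,Q(e)+\E\,Q(Z').
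\end{equation}

\subsection{First mechanism: unspent variance per dimension}
We claim that for each admissible $\pi$, some $s$-rounding with values in $K$
has
\begin{equation}\label{eq:scalar-a}
 \E\,H_\pi(Z)\le\gamma_{k,s}\,\Omega_\pi .
\end{equation}
Take one step and apply the claim in dimension $k-1$ at each endpoint. By
\eqref{eq:spent} and \eqref{eq:pythagoras},
\begin{equation}\label{eq:recursion}
 \E\,H_\pi(Z)\le\delta+\gamma_{k-1,s}(\Omega-\delta)
 \le\frac{\Omega}{k}\bigl(1+(k-1)\gamma_{k-1,s}\bigr)=\gamma_{k,s}\,\Omega .
\end{equation}
The second inequality uses \eqref{eq:short} and $\gamma_{k-1,s}\le1$. The
equality uses $(k-1)\gamma_{k-1,s}=k-1-s$. This proves \eqref{eq:scalar-a}.

\subsection{Second mechanism: reweighting before each step}
We claim that for each admissible $\pi$ and each $Q\succ0$, some $s$-rounding
has
\begin{equation}\label{eq:scalar-b}
 \E\,Q(Z)\le\kappa_{k,s}\,\Omega_\pi\,\tr(H_\pi^{-1}Q).
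\end{equation}
The trace is the sum of $Q$ over an $H_\pi$-orthonormal basis. Hence
restriction to $\ker\xi_l$ lowers it by exactly $Q(e_l)$. The difficulty is
that the step may end at a wall for which $Q(e_l)$ is small. Optimal weights
rule this out.

If $a_lb_l=0$ for some $l$, the origin already lies on a wall of slab $l$.
Restrict to $\ker\xi_l$ without moving, and use induction together with
$\kappa_{k-1,s}\le\kappa_{k,s}$.

Otherwise, the weights with the given value $\Omega_\pi=\Omega>0$ form a
compact simplex. Replace $\pi$ by a minimizer of $\tr(H_\pi^{-1}Q)$ on it.
An admissible minimizer exists because $Q\succ0$ makes the trace tend to
infinity as $H_\pi$ becomes singular. The replacement can only lower the
right side of \eqref{eq:scalar-b}. Discard the slabs of weight zero; a point
that is $s$-free for the remaining system is $s$-free for the original one.

The derivative of the trace in $\pi_i$ is $-Q(g_i)$. So there is a multiplier
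$\mu$ with $Q(g_i)=\mu a_ib_i$ for every remaining slab. Summing with weights
$\pi_i$ gives $\tr(H_\pi^{-1}Q)=\mu\Omega$, and thus $\mu>0$. Rescale $Q$ so
that $\mu=1$. Now
\[
 \tr(H_\pi^{-1}Q)=\Omega,\qquad Q(e_i)=\sigma_i\quad\text{for every }i .
\]
Take one step. Its direction has $Q(e)=\sigma$. Whichever wall is reached,
the new trace is $\Omega-\sigma_l\le\Omega-\sigma$. Induction,
\eqref{eq:spent} and \eqref{eq:pythagoras} give
\[
 \E\,Q(Z)\le\delta\sigma+\kappa_{k-1,s}(\Omega-\delta)(\Omega-\sigma)
 \le\rho^2+\kappa_{k-1,s}(\Omega-\rho)^2,\qquad \rho=\sqrt{\delta\sigma},
\]
where the second inequality uses $\delta+\sigma\ge2\rho$. The last expression
is convex in $\rho$, and $0\le\rho\le\Omega/k$ by \eqref{eq:short}. At
$\rho=0$ it is at most $\kappa_{k,s}\Omega^2$. The same bound holds at
$\rho=\Omega/k$ provided that
\[
 1+(k-1)^2\kappa_{k-1,s}\le k^2\kappa_{k,s}.
\]
For $s<k\le2s$, both sides equal $k-s$. For $s\ge1$ and $k\ge2s+1$, the
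inequality reduces to $4s\le2k-1$. For $s=0$ it reads $1+(k-1)^2\le k^2$.
This proves \eqref{eq:scalar-b}.

\subsection{From scalar bounds to simultaneous bounds}
\begin{proof}[Proof of Proposition~\ref{prop:slabs}]
The $s$-free points form a finite union of parallelepipeds, hence a compact
set. The matrices $\E ZZ^\top$ of $s$-roundings form a slice of the convex
hull of the pairs $(z,zz^\top)$ over this set. They therefore form a nonempty
compact convex set. The same holds for $s$-roundings with values in $K$.

If (a) failed, strict separation would give $\pi\ge0$ and $\eta>0$ with
$\E\,H_\pi(Z)\ge\gamma_{k,s}\Omega_\pi+\eta$ for all $s$-roundings in $K$. By
compactness, a gap remains after a small increase of every $\pi_i$. The
increased weights are admissible, contradicting \eqref{eq:scalar-a}.

If (b) failed, strict separation would give $Q\succeq0$ and $\eta>0$ with
$\E\,Q(Z)\ge\kappa_{k,s}\Omega_\pi\tr(H_\pi^{-1}Q)+\eta$ for all
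$s$-roundings. Adding a small multiple of the identity to $Q$ contradicts
\eqref{eq:scalar-b}.
\end{proof}

\section{Transfer, attainment, and matching examples}\label{sec:transfer}

\subsection{Balanced data}\label{sec:balanced}
Let $D$ be balanced. For each line $\ell$ containing a nonzero feature, fix a
spanning vector $u_\ell$. Write its nonzero features as $x_i=t_iu_\ell$, and
put $\zeta_i=r_i/t_i$. Row $i$ has loss $t_i^2(u_\ell^\top z-\zeta_i)^2$.
Balance says that $\sum_{i\in\ell}p_it_i^2\zeta_i=0$, where the sum runs over
these rows. We may therefore define
\[
 a_\ell=\min\{\zeta_i:\zeta_i\ge0\},\qquad
 b_\ell=\min\{-\zeta_i:\zeta_i\le0\},\qquad
 \pi_\ell=\sum_{i\in\ell}p_it_i^2 .
\]
With $\xi_\ell(z)=u_\ell^\top z$, this is a slab system on $U$, and
$H_\pi=H$ there. Every row on $\ell$ has
$(\zeta_i-a_\ell)(\zeta_i+b_\ell)\ge0$. Summing with weights $p_it_i^2$ gives
\begin{equation}\label{eq:line}
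 \pi_\ell a_\ell b_\ell\le\sum_{i\in\ell}p_ir_i^2,
 \qquad\text{hence}\qquad \Omega_\pi\le\Ls .
\end{equation}

For every $s$-free $z$, the vector $\ws+z$ is a full-span output on at most
$m+s$ rows. Indeed, on each line of a witnessing basis, $u_\ell^\top z$ is a
convex combination $\sum_i\beta_i\zeta_i$ of at most two values. One value
suffices on a wall. Give these rows weights proportional to $\beta_i/t_i^2$.
The objective separates in the $m$ independent coordinates $u_\ell^\top z$,
and its unique minimizer in $U$ is $z$.

So every $s$-rounding is realized exactly by an unbiased $(m+s)$-selection.
By \eqref{eq:line} and $m\le d$, Proposition~\ref{prop:slabs}(a) gives
expected excess risk at most $\gamma_{d,s}\Ls$, and
Proposition~\ref{prop:slabs}(b) gives \eqref{eq:cov}.

If $D$ is well-specified, the $\zeta_i$ have mean zero conditionally on each
feature value $x=tu_\ell$. The argument for \eqref{eq:line} then gives
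$t^2a_\ell b_\ell\le\Var(y\mid x)$. Since
$\E(x^\top Z)^2\le\gamma_{d,s}t^2a_\ell b_\ell$ in part (a),
\eqref{eq:pointwise} follows. It is trivial at $x=0$.

\subsection{Arbitrary data}
\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Choose $p'$ attaining $\Lb$. Put $\lambda_i'=p_i'r_i^2$ and
$\lambda''=\lambda-\lambda'$. These are relations on every subspace of $E_0$,
with total masses $\Lb$ and $\Lu$.

\emph{Anchoring.} Start from $E=E_0$ and decompose $\lambda''$ into circuits
on $E$. If one of them has rank greater than $\alpha$, anchor it and
decompose again. Suppose the process stops after $j$ anchors, with
$k=\dim E$. If $s=0$, then $j=0$. If $s\ge1$, every anchor has rank at least
$d/s$, so
\begin{equation}\label{eq:dimension}
 0\le k\le\dim E_0-\frac{jd}{s}\le\frac ds\,(s-j).
\end{equation}
In both cases $f=s-j\ge0$ and $\gamma_{k,f}\le1-s/d$.

\emph{Widths.} On the final space, $\lambda''$ is a sum of circuits of rank
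at most $\alpha$. By \eqref{eq:balance}, $\lambda'$ can be decomposed line by
line into circuits of rank at most one. Let $\mathcal C$ be the combined
list, so that $\lambda=\sum_{c\in\mathcal C}c$. For each root that does not
vanish on $E$, define
\[
 \xi_i(z)=v_i^\top z,\qquad a_i=1,\qquad
 b_i=\min_{c\in\mathcal C:\,c_i>0}\frac{\|c\|_1-c_i}{c_i},\qquad
 \pi_i=\lambda_i .
\]
Then $H_\pi(z)=z^\top Hz$ on $E$, so $\pi$ is admissible. Moreover,
\begin{equation}\label{eq:width}
 \Omega_\pi\le\sum_{c\in\mathcal C}\sum_{i\in\supp c}(\|c\|_1-c_i)
 =\sum_{c\in\mathcal C}\rank(c)\,\|c\|_1\le\Lb+\alpha\Lu .
\end{equation}

\emph{Rounding.} By \eqref{eq:scalar-a}, some $f$-rounding $Z$ with values in
$K$ has
\begin{equation}\label{eq:rounded}
 \E\,Z^\top HZ\le\gamma_{k,f}\,\Omega_\pi\le(1-s/d)\bigl(\Lb+\alpha\Lu\bigr).
\end{equation}
Let $z$ be one of its values. Every root has $v_i^\top z\le1$. If $z$ is on
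the upper wall of slab $i$, then $\xi_i$ vanishes on $T_z$ by definition.
If $z$ is on the lower wall, let $c$ attain the minimum defining $b_i$. Then
\[
 \sum_{l\ne i}c_l\,v_l^\top z=c_ib_i=\sum_{l\ne i}c_l ,
\]
so every other root of $c$ has $v_l^\top z=1$. Those roots vanish on $T_z$,
and the relation $c$ forces $\xi_i$ to vanish there too. Thus at least $k-f$
independent forms vanish on $T_z$, and $\dim T_z\le f$. By
Lemma~\ref{lem:realize}(ii), $\ws+z$ is a limit of full-span outputs on at
most $m+j+f\le n$ rows. Lemma~\ref{lem:debias} now gives \eqref{eq:risk}.

\emph{Removing $\varepsilon$.} Section~\ref{sec:balanced} covers balanced
data. Suppose that $n\ge3d/2$ and $D$ is not balanced, so $\alpha=1$ and
$\Ls>0$. If $\dim E_0<d$, the last inequality in \eqref{eq:dimension} is
strict, and $\gamma_{k,f}<1-s/d$. If $E_0=\R^d$, the first decomposition of
$\lambda''$ contains a circuit of rank at least two, since otherwise $D$
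would be balanced. Hence $j\ge1$. The anchored roots have positive mass and
occur in $\mathcal C$ only in circuits of rank zero, so \eqref{eq:width}
gives $\Omega_\pi<\Ls$. In either case the second inequality in
\eqref{eq:rounded} is strict, and the slack absorbs the error in
Lemma~\ref{lem:debias}.

\emph{Computation.} Finding $p'$ is a fractional knapsack problem on each
line. The anchoring stage uses at most $d+1$ circuit decompositions. During
rounding, let $z$ be the displacement so far, and let $k'$ and $\Omega$ be
the current dimension and potential. By \eqref{eq:spent} and the last two
steps of \eqref{eq:recursion}, the quantity $z^\top Hz+\gamma_{k',f}\Omega$
does not increase in expectation in one step. Choose the endpoint at which it
is smaller. There are at most $d$ steps, and moving along $g_i$ in place of
$e_i$ avoids square roots. The proof of Lemma~\ref{lem:realize} then produces
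$q_\theta$ from at most $d$ further circuits.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:cov}]
Let $t=d-s\le d/4$. Run the anchoring process on $\lambda$, anchoring every
circuit of rank at least two that appears. After $j$ anchors,
$k=\dim E\le d-2j$, so $j\le d/2\le s$. On the final space, $\lambda$ is a
sum of circuits of rank at most one.

Project the features orthogonally onto $E$, and use the responses $r_i$ and
masses $p_i$. This dataset is balanced, with optimum zero and optimal risk
$\Ls$. Its row losses agree with the original ones on $E$.
Section~\ref{sec:balanced}, with surplus $s-j$, gives a mean-zero $Z\in E$
satisfying
\[
 \E ZZ^\top\preceq\kappa_{k,s-j}\,\Ls\,(H|_E)^{-1}
 \preceq\kappa_{k,s-j}\,\Ls\,H^+ .
\]
(Take $Z=0$ if $k=0$.) The second inequality holds because, in
$H$-orthonormal coordinates on $U$, it compares an orthogonal projection with
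the identity.

If $j\ge t$, then $k\le s-j$ and the constant is zero. Otherwise, since
$d-2j\le2(s-j)$,
\[
 \kappa_{k,s-j}\le\frac{t-j}{(d-2j)^2}\le\frac{t}{d^2}=\kappa_{d,s}.
\]
Here we used $t(d-2j)^2\ge td^2-4jtd\ge(t-j)d^2$. Finish with
Lemma~\ref{lem:realize}(i), taking $f=s-j$, and Lemma~\ref{lem:debias}.
\end{proof}

\subsection{Matching examples}
We use coordinate pairs, as in \citet{zhang2026} and \citet{liu2026}, together
with noiseless coordinates. Let $\mathbf e_1,\dots,\mathbf e_d$ be the
standard basis, and fix $s<k\le d$ and $M>0$. For $j\le k$ take the rows
$(\mathbf e_j,1)$ and $(\mathbf e_j,3)$, each of mass $1/(2d)$. For $j>k$
take one row $(\mathbf e_j,M)$ of mass $1/d$. This dataset is well-specified,
with $H=I/d$ and $\Ls=k/d$.

A selection of at most $d+s$ rows omits at least $k-s$ rows. Put
$z=\wh(q)-\ws$. For $j\le k$, omitting one row of the pair forces $z_j^2=1$.
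Omitting both forces $z_j^2=4$, by the minimum-norm rule. Hence
\begin{equation}\label{eq:lower}
 \sum_{j\le k}z_j^2\ge k-s
 \qquad\text{unless a row with $j>k$ is omitted, in which case }z_j^2=M^2 .
\end{equation}
For $k=d$, every selection has ratio at least $1+(d-s)/d=3-n/d$. Together
with Section~\ref{sec:balanced}, this proves Theorem~\ref{thm:linear}.

Now suppose that a random selection satisfies
$\E zz^\top\preceq\kappa\Ls H^{-1}=\kappa kI$. It omits some row with $j>k$
with probability at most $\kappa kd/M^2$. By \eqref{eq:lower},
\[
 \kappa k^2\ge\E\sum_{j\le k}z_j^2\ge(k-s)\Bigl(1-\frac{\kappa kd}{M^2}\Bigr).
\]
A constant valid for all $M$ and $k$ therefore satisfies
$\kappa\ge\max_k(k-s)/k^2=\kappa_{d,s}$. This completes the proof of
Theorem~\ref{thm:cov}.

\section{Conclusion}
The upper-half law is one case of a bound valid at every intermediate budget.
For well-specified regression the ratio is exactly $3-n/d$ throughout, and
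the sharp covariance constant changes form at $n=3d/2$. Both are achieved by
unbiased selections. Two questions about unbalanced data are left unresolved
here: the best coefficient of $\Lu$ in \eqref{eq:risk}, and whether the
covariance law persists below $n=7d/4$.

\subsection*{Reproducibility statement}
The proofs of Theorems~\ref{thm:risk}--\ref{thm:cov} are contained in
Sections~\ref{sec:interface}--\ref{sec:transfer} and
Appendix~\ref{app:interface}. They use elementary convexity and the classical
identity \eqref{eq:jacobi}. They rely on no computation and have not been
machine-checked.

\appendix
\section{Complete proofs for the training interface}\label{app:interface}
Call a set $J$ of $m$ rows a \emph{row basis} if its features span $U$. Let
$w_J\in U$ be its interpolant, and let $X_J$ be its feature matrix in fixed
orthonormal coordinates on $U$. Cramer's rule and the Cauchy--Binet formula
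give Jacobi's identity \citep[see][]{bental1990}: for every full-span $q$,
\begin{equation}\label{eq:jacobi}
 \wh(q)=\frac{\sum_Jq_J\det(X_J)^2\,w_J}{\sum_Jq_J\det(X_J)^2},
 \qquad q_J=\prod_{i\in J}q_i .
\end{equation}
Thus all full-span outputs lie in the polytope
$\mathcal P=\operatorname{conv}\{w_J\}$. For $q=p$ every coefficient is
positive, so $\ws$ lies in the relative interior of $\mathcal P$.

\subsection{Layered weights}
The next lemma is the standard limit behind layered least squares
\citep{vavasis1996}.

\begin{lemma}\label{lem:layers}
Let $F_1,\dots,F_h$ be positive combinations of row losses, viewed as
functions of $z\in U$, whose features together span $U$. Put $A_0=U$, and let
$A_l$ be the set of minimizers of $F_l$ on $A_{l-1}$. Then $A_h$ is a single
point, and the minimizer $z_\theta$ of $\sum_l\theta^lF_l$ converges to it as
$\theta\downarrow0$.
\end{lemma}
\begin{proof}
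Each $A_l$ is affine. Its direction space $T_l$ consists of the vectors in
$U$ orthogonal to the features used in $F_1,\dots,F_l$. In particular
$T_h=\{0\}$. By \eqref{eq:jacobi}, $z_\theta$ is bounded.

The gradients of $F_1,\dots,F_{l-1}$ are everywhere orthogonal to $T_{l-1}$.
Project the equation $\sum_{l'}\theta^{l'}\nabla F_{l'}(z_\theta)=0$ onto
$T_{l-1}$ and divide by $\theta^l$. This shows that the projection of
$\nabla F_l(z_\theta)$ is $O(\theta)$. So every limit point $z$ has
$\nabla F_l(z)\perp T_{l-1}$ for all $l$. By convexity and induction on $l$,
it lies in every $A_l$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize}}
Let $c$ be a circuit on a subspace $T\subseteq E_0$, and let $z_0$ satisfy
$\eta_i=1-v_i^\top z_0>0$ on its support. For $u\in T$ the relation cancels
the linear term, giving
\begin{equation}\label{eq:layer}
 \sum_{i\in\supp c}\frac{c_i}{\eta_i}\bigl(1-v_i^\top(z_0+u)\bigr)^2
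 =\sum_{i\in\supp c}c_i\eta_i+\sum_{i\in\supp c}\frac{c_i}{\eta_i}(v_i^\top u)^2 .
\end{equation}
The left side is a positive combination of $\rank(c)+1$ row losses. On
$z_0+T$ it is minimized exactly where the roots of $c$ vanish on $u$.

We now build layers for Lemma~\ref{lem:layers}, skipping empty ones. The
first consists of $m-\dim E_0$ independent zero-residual rows. Its minimizer
set is $E_0$. Next use \eqref{eq:layer} with $z_0=0$ for each anchored
circuit in order. The minimizer set is now $E$, and $m-\dim E+j$ rows have
been used.

In case (i), add the given objective as the last layer. The total is at most
$m+j+f$ rows.

In case (ii), add a layer of $\dim E-\dim T_z$ roots that have
$v_i^\top z=1$ and are independent on $E$. The minimizer set becomes $z+T$
with $T=T_z$. While $T\ne\{0\}$, some root does not vanish on $T$, so the
decomposition of $\lambda$ on $T$ contains a circuit of positive rank. None
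of its roots vanishes on $T\subseteq T_z$. Hence they all have
$v_i^\top z<1$, and \eqref{eq:layer} applies with $z_0=z$. Add this layer and
shrink $T$ accordingly.

At most $\dim T_z$ such layers occur, and their ranks sum to $\dim T_z$. They
use at most $2\dim T_z$ rows. The total is again at most $m+j+f$.

In both cases the final minimizer set is $\{z\}$, so the features used span
$U$. Let $q_\theta$ be the normalized row weights of $\sum_l\theta^lF_l$.
Lemma~\ref{lem:layers} gives $\wh(q_\theta)\to\ws+z$. \qed

\subsection{Proof of Lemma~\ref{lem:debias}}
Approximate each of the finitely many values of $\ws+Z$ by a full-span output
with support at most $n$. This gives random outputs $W_\nu\to\ws+Z$, whose
biases $\beta_\nu=\E W_\nu-\ws$ tend to zero. Each $\beta_\nu$ is parallel to
the affine hull of $\mathcal P$.

If $\beta_\nu=0$, no correction is needed. Otherwise put
$\theta_\nu=\|\beta_\nu\|^{1/2}$. Since $\ws$ is in the relative interior of
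$\mathcal P$, the point
\[
 \ws-\frac{1-\theta_\nu}{\theta_\nu}\,\beta_\nu
\]
lies in $\mathcal P$ for large $\nu$. It is therefore the mean of a random
basis interpolant, which is a full-span output on $m\le n$ rows. Use that
interpolant with probability $\theta_\nu$, and $W_\nu$ otherwise. The mixture
has mean exactly $\ws$. As $\theta_\nu\to0$ and $\mathcal P$ is bounded, its
covariance converges to $\E ZZ^\top$. \qed

\end{document}
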